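# GLOBAL CONVERGENCE OF THE LAGRANGE-NEWTON-SQP METHOD WITH MOVE LIMITS FOR ALMOST ALL INITIAL STATES OF A SEMILINEAR PARABOLIC CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex optimal control problems for semilinear parabolic equations with box-constrained distributed and boundary controls are considered. The Hamiltonian is assumed to be strongly convex in the control. The Lagrange-Newton-SQP method is run with small move limits that follow a prescribed schedule, without line search or merit function. Each new control is a stationary point of the subproblem that is no worse than a step of negative curvature. For an open dense set of initial states, of full measure in a given ball, the method is proved to converge q-quadratically to a local minimizer from every admissible starting control. Neither a second order condition nor strict complementarity is assumed. For random initial states in this ball, the probability that more than $n$ steps precede the quadratic phase is bounded by a negative power of $n$.

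**Key words.** optimal control, semilinear parabolic equation, sequential quadratic programming, global convergence, quantitative Sard theorem, smoothed analysis

**AMS subject classifications.** 49M15, 49K20, 49K40, 65K10

## 1. Introduction

This paper studies the SQP method for semilinear parabolic control problems when nothing is known about the solution. Tröltzsch [21] proved quadratic convergence under three requirements. A reference solution must satisfy a second order sufficient condition (SSC), the iteration must start close to it, and the possibly nonconvex subproblems must be confined to a ball of suitable radius. All three refer to the unknown solution.

Later work has relaxed these requirements but remains local. Hoppe and Neitzel [8] treat quasilinear equations and discuss localization in $L^2$. Casas and Mateos [4], [5] use a no-gap second order condition together with strict complementarity. The difficulty of verifying second order conditions is discussed by Rösch and Wachsmuth [14] and by Fuica and Jork [7]. Trust region methods in function spaces, see Kelley and Sachs [9] and Ulbrich, Ulbrich and Heinkenschloss [20], approach stationarity from remote starting points, but fast convergence again needs assumptions at the limit. Wachsmuth [22] globalizes a semismooth Newton method for strongly convex problems.

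We remove all three requirements for almost all initial states. Our structural assumption is strong convexity of the Hamiltonian in the control. It holds, for instance, if the control enters the equation additively or bilinearly and the objective through a Tikhonov term. The ball of [21] is centered at the current control, and its radius decreases by a fixed schedule from a sufficiently small first value. Each step must satisfy the first order conditions of the subproblem and one curvature test. The method then converges q-quadratically to a local minimizer from every admissible starting control. Outside a set of initial states of probability $O(\varepsilon^\alpha)$ in a given ball, the number of steps before the quadratic phase is polynomial in $1/\varepsilon$ (Theorem 6.5). This is a smoothed bound in the spirit of Spielman and Teng [16].

The proof has three parts.

First, we parametrize all solutions of the optimality system. For ODEs this is done by the Hamiltonian flow, which does not exist for parabolic equations. We show that the system becomes globally well posed if each Fourier coefficient of the state is prescribed at its own time. The weights we use descend from the backward uniqueness argument of Lions and Malgrange [11]. The construction resembles that of inertial manifolds [6], but it needs no spectral gap and admits boundary nonlinearities.

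Second, we prove a quantitative Sard theorem for this parametrization. Generic nondegeneracy is classical in nonlinear programming, see Spingarn and Rockafellar [17]. Related results concern conjugate points for ODEs [1] and global minimizers in mean field control [2]. Quantitative Sard theorems go back to Yomdin [24], whose covering argument we follow. They require more than Lipschitz continuity, which is all that the control constraints leave us. We recover a fractional derivative from Hardy's inequality by an iteration similar to Widman's hole filling [23].

Third, we analyze the iteration. Steps of negative curvature are standard in trust region methods [15]. Sun, Qu and Wright [18] use a small radius in finite dimensions under an assumed quantitative nondegeneracy. Here the nondegeneracy is proved, and the gap between the $L^2$- and $L^\infty$-norms has to be closed as well.

Sections 2 and 3 introduce the problem and the method. The three parts of the proof occupy sections 4, 5 and 6.

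## 2. The state equation

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with boundary $\Gamma$, and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. To treat both controls at once, we work on $X=Q\cup\Sigma$, with volume measure on $Q$ and surface measure on $\Sigma$. A function on $X$ is thus a pair of unrelated functions. Elements of $L^2(0,T;H^1(\Omega))$ become functions on $X$ through their traces.

We write $\|\cdot\|_s$ for the norm of $L^s(X)$, $(\cdot,\cdot)$ for the inner product of $L^2(X)$, and $\|\cdot\|_\Omega$, $(\cdot,\cdot)_\Omega$ for those of $L^2(\Omega)$. All supremum norms are denoted by $\|\cdot\|_\infty$. Let $W=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$.

The state equation is
$$
y_t+Ay+d(x,t,y,u)=0\ \text{ in }Q,\qquad \partial_Ay+d(x,t,y,u)=0\ \text{ on }\Sigma,\qquad y(0)=y_0, \tag{2.1}
$$
where $Ay=-\operatorname{div}(\mathcal A\nabla y)$ and $\partial_A$ is the conormal derivative. The controls belong to $U_{ad}=\{u: u_a\le u\le u_b\}$, with $u_a\le u_b$ in $L^\infty(X)$.

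**(A1)** For some $\alpha_0>0$, $\Gamma$ is of class $C^{2,\alpha_0}$, and $\mathcal A\in C^{1,\alpha_0}(\bar\Omega)^{N\times N}$ is symmetric and uniformly positive definite.

**(A2)** The functions $d,f:X\times\mathbb R^2\to\mathbb R$ and $\varphi:\Omega\times\mathbb R\to\mathbb R$ are measurable in $(x,t)$ and twice differentiable in $(y,u)$. On bounded sets of $(y,u)$, they and these derivatives are bounded and Lipschitz, uniformly in $(x,t)$. Moreover, $d_y$ is bounded below for $y\in\mathbb R$ and bounded $u$.

The functions $f,\varphi$ will define the objective. For $F\in L^2(X)$, the equation "$z_t+Az=F$" always includes the boundary condition $\partial_Az=F$ on $\Sigma$. Fix $r=N+2$ and $r_0=2+2/N$. We use the following known facts, see [3], [12], [21, section 2], and [10, Chapter II] for the embedding.

**THEOREM 2.1.** *The space $W$ embeds continuously into $L^{r_0}(X)$ and $C([0,T];L^2(\Omega))$, and compactly into $L^2(X)$. For $b\in L^\infty(X)$, the problem $z_t+Az+bz=F$, $z(0)=z_0$ has a unique solution, and*
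$$
\|z\|_W\le C(\|F\|_2+\|z_0\|_\Omega),\qquad \|z\|_\infty\le C(\|F\|_r+\|z_0\|_\infty), \tag{2.2}
$$
*uniformly for bounded $b$. If $F\in L^r(X)$ and $z_0\in C(\bar\Omega)$, then $z\in C(\bar Q)$. For $u\in U_{ad}$ and $y_0\in C(\bar\Omega)$, (2.1) has a unique solution in $W\cap C(\bar Q)$, bounded in terms of $\|y_0\|_\infty$.*

The linear statements also hold for backward equations. By duality, $z_0=0$ implies
$$
\|z\|_2+\|z(T)\|_\Omega\le C\|F\|_{r_0'}. \tag{2.3}
$$
We shall also use, for arbitrary $\vartheta>0$,
$$
\|v\|_r\le\|v\|_\infty^{1-2/r}\|v\|_2^{2/r}\le\vartheta\|v\|_\infty+C_\vartheta\|v\|_2. \tag{2.4}
$$

## 3. The control problem and the SQP method with move limits

Problem **(P)** is to minimize
$$
J(u)=\int_\Omega\varphi(x,y(T))+\int_Xf(x,t,y,u)
$$
over $u\in U_{ad}$, where $y=y[u]$ solves (2.1). Let $H(y,p,u)=f(y,u)-p\,d(y,u)$; we suppress $(x,t)$ from now on. The state and the adjoint state $p=p[u]$ solve
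$$
y_t+Ay=H_p(y,p,u),\qquad -p_t+Ap=H_y(y,p,u),\qquad p(T)=\varphi_y(y(T)). \tag{3.1}
$$
Put $w[u]=(y[u],p[u],u)$. The gradient of $J$ is $g(u)=H_u(w[u])$. A control $\bar u$ and its triple $\bar w=w[\bar u]$ are *stationary* if $g(\bar u)(u-\bar u)\ge0$ a.e. for all $u\in U_{ad}$.

Fix $R>0$ and let $\mathcal B_R=\{y_0\in C(\bar\Omega):\|y_0\|_\infty<R\}$. By Theorem 2.1, there is $M$ with $\|y[u]\|_\infty,\|p[u]\|_\infty\le M$ for all $y_0\in\mathcal B_R$ and $u\in U_{ad}$, and
$$
\|y[u]-y[\tilde u]\|_\infty+\|p[u]-p[\tilde u]\|_\infty\le C\|u-\tilde u\|_r. \tag{3.2}
$$

**(A3)** There is $\nu>0$ such that $H_{uu}(y,p,u)\ge\nu$ whenever $|y|,|p|\le M+2$ and $u_a\le u\le u_b$.

If $d$ is affine in $u$ and $f_{uu}\ge\nu$, then (A3) holds for every $R$. We assume (A1)–(A3) throughout. Constants $C$ (large) and $c>0$ (small) depend only on the data in these assumptions and on $R$, unless stated otherwise. They never depend on $y_0$.

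A triple $w=(y,p,u)\in C(\bar Q)\times L^\infty(X)\times U_{ad}$ is called *admissible* if $\|y\|_\infty,\|p\|_\infty\le M+1$. The linearization of (3.1) at $w$ is
$$
\begin{aligned}
z_t+Az&=H_{py}z+H_{pp}q+H_{pu}v,\\
-q_t+Aq&=H_{yy}z+H_{yp}q+H_{yu}v,\qquad q(T)=\varphi_{yy}z(T).
\end{aligned} \tag{3.3}
$$
Here $H_{pp}=0$; the term is displayed for use in section 4. Put $s(z,q)=H_{uy}z+H_{up}q$. For $v\in L^2(X)$, solve (3.3) with $z(0)=0$ and define $K_wv=s(z,q)$. Integration by parts shows that $K_w$ is self-adjoint and that
$$
B_w[v]:=(H_{uu}v+K_wv,v)=\int_\Omega\varphi_{yy}z(T)^2+\int_X(H_{yy}z^2+2H_{yu}zv+H_{uu}v^2).
$$
Thus $B_{w[u]}$ is the usual second derivative of $J$ at $u$, see [19, Chapter 5]. For measurable $\theta:X\to[0,1]$ we introduce
$$
P(w,\theta)=I+aK_wa,\qquad a=(\theta/H_{uu}(w))^{1/2}.
$$
If $\theta$ is the indicator of a set $Y$, then $P(w,\theta)$ represents $B_w$ on $L^2(Y)$ in the variable $H_{uu}^{1/2}v$, and is the identity on $L^2(X\setminus Y)$. Finally, let
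$$
\operatorname{dist}(w,\tilde w)=\|y-\tilde y\|_\infty+\|p-\tilde p\|_\infty+\|u-\tilde u\|_2 .
$$

**LEMMA 3.1.** *Let $w,\tilde w$ be admissible.*

(i) *$K_w$ is compact in $L^2(X)$, and $\|K_w\|\le C$.*

(ii) *If $v\in L^2(X)$ and $\nu|v|\le|K_wv|+\gamma$ a.e. for a number $\gamma\ge0$, then $\|v\|_\infty\le C(\|v\|_2+\gamma)$.*

(iii) $\|P(w,\theta)-P(\tilde w,\tilde\theta)\|\le C(\operatorname{dist}(w,\tilde w)+\|\theta-\tilde\theta\|_2)^{1/(N+1)}$.

*Proof.* Theorem 2.1 gives (i) and shows that $K_w$ is bounded from $L^2$ to $L^{r_0}$ and from $L^r$ to $L^\infty$. By interpolation, $K_w$ lowers the reciprocal of any exponent in $[2,r]$ by at least $1/(2N+2)$. Finitely many bootstrap steps yield (ii).

Let $\delta$ be the sum in parentheses in (iii). The differences of the coefficients of (3.3), and also $a-\tilde a$, are $O(\delta^{1/(N+1)})$ in $L^{2N+2}(X)$. Note that $\frac1{r_0'}-\frac12=\frac12-\frac1{r_0}=\frac1{2N+2}$. Subtracting the two systems (3.3) and using Hölder's inequality, (2.2) and (2.3), we get $\|K_w-K_{\tilde w}\|\le C\delta^{1/(N+1)}$. The same bound holds for $(a-\tilde a)K_w$, because $K_w$ maps into $L^{r_0}$, and hence for its adjoint. This proves (iii). □

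We now describe the method. Choose any $u_1\in U_{ad}$ and put $w_1=w[u_1]$. Let $w_n=(y_n,p_n,u_n)$ and a *move limit* $\Delta_n>0$ be given. Write $z=y-y_n$, $v=u-u_n$, and mark evaluation at $w_n$ by an upper index $n$.

**(QP$_n$)** *Minimize*
$$
J_n(u)=\int_\Omega\big(\varphi^n_yz(T)+\tfrac12\varphi^n_{yy}z(T)^2\big)+\int_X\big(f^n_yz+f^n_uv+\tfrac12H^n_{yy}z^2+H^n_{yu}zv+\tfrac12H^n_{uu}v^2\big)
$$
*subject to*
$$
y_t+Ay+d^n+d^n_yz+d^n_uv=0,\quad y(0)=y_0,\qquad u\in U_{ad},\quad\|u-u_n\|_\infty\le\Delta_n.
$$

The adjoint state and the gradient of this problem are given by
$$
\begin{aligned}
-p_t+Ap&=H^n_y+H^n_{yy}z+H^n_{yp}(p-p_n)+H^n_{yu}v,\qquad p(T)=\varphi^n_y+\varphi^n_{yy}z(T),\\
g_n(u)&=H^n_u+H^n_{uy}z+H^n_{up}(p-p_n)+H^n_{uu}v.
\end{aligned}
$$
Denote the resulting triple by $w^+_n[u]$. The second derivative of $J_n$ is $B_{w_n}$.

We do not need a global solution of (QP$_n$). Let $X_n=\{u_a+\Delta_n\le u_n\le u_b-\Delta_n\}$, and let $\kappa_n$ be the bottom of the spectrum of $P(w_n,1_{X_n})$. If $\kappa_n\ge0$, put $v_n=0$. Otherwise let $v_n$ minimize $B_{w_n}[v]/(H^n_{uu}v,v)$ over $L^2(X_n)\setminus\{0\}$. Then $(1-\kappa_n)H^n_{uu}v_n=-1_{X_n}K_{w_n}v_n$. By Lemma 3.1(ii) we can normalize $\|v_n\|_\infty=1$, and then $\|v_n\|_2\ge c$.

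The next iterate is $w_{n+1}=w_n^+[u_{n+1}]$, where $u_{n+1}$ is *any* feasible control of (QP$_n$) such that

**(S1)** $g_n(u_{n+1})(u-u_{n+1})\ge0$ a.e. for all feasible $u$;

**(S2)** $J_n(u_{n+1})\le J_n(u_n\pm\Delta_nv_n)$ for both signs.

For admissible $w_n$, a global solution of (QP$_n$) exists by (A3) and Lemma 3.1(i), and it satisfies both conditions. Averaging over the signs in (S2) gives
$$
J_n(u_{n+1})-J_n(u_n)\le-c\,|\kappa_n|\Delta_n^2\quad\text{if }\kappa_n<0. \tag{3.4}
$$

**LEMMA 3.2.** *There is $\Delta_*\in(0,1]$ with the following property. If $y_0\in\mathcal B_R$, $\Delta_1\le\Delta_*$ and $\Delta_n/2\le\Delta_{n+1}\le\Delta_n$, then all $w_n$ are admissible, and*
$$
\|w_n-w[u_n]\|_\infty\le C\Delta_n^2\le\Delta_n, \tag{3.5}
$$
$$
\|w_n^+[u]-w[u]\|_\infty+\|g_n(u)-g(u)\|_\infty\le C\|w_n-w[u]\|_\infty^2\qquad\forall u\in U_{ad}. \tag{3.6}
$$
*For feasible $u$, the right side of (3.6) is at most $C\Delta_n^2$, and*
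$$
|J_n(u)-J_n(u_n)-J(u)+J(u_n)|\le C\Delta_n^3. \tag{3.7}
$$

*Proof.* Suppose that $\|w_n-w[u_n]\|_\infty\le\Delta_n$, which is true for $n=1$. Then $w_n$ is admissible. By Taylor's formula, $w[u]$ satisfies the equations that define $w_n^+[u]$ up to terms of order $\|w_n-w[u]\|_\infty^2$. Hence (2.2) gives (3.6). For feasible $u$, (3.2) yields $\|w_n-w[u]\|_\infty\le C\Delta_n$. Taking $u=u_{n+1}$ proves (3.5) for $n+1$ if $\Delta_*$ is small. Integration of $g_n-g$ along a segment gives (3.7). □

The move limits are always assumed to satisfy the conditions of this lemma.

## 4. A global parametrization of the extremals

Choose a smooth $\psi:\mathbb R\to[-M-2,M+2]$ that is the identity on $[-M-1,M+1]$ and has a compactly supported derivative. We replace $H$ by $H(\psi(y),\psi(p),u)$ and $\varphi$ by $\varphi(\psi(y))$, keeping the notation. Nothing changes at admissible triples. For $u\in[u_a,u_b]$, all derivatives up to order two are now globally bounded and Lipschitz, and $H_{uu}\ge\nu$. Hence the minimizer $U(y,p)$ of $H(y,p,\cdot)$ on $[u_a,u_b]$ is globally Lipschitz in $(y,p)$.

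An *extremal* is a solution $w=(y,p,u)$ of (3.1) with $y,p\in W$, $u=U(y,p)$ and arbitrary $y(0)\in C(\bar\Omega)$. Extremals are bounded by (2.2). The stationary points for $y_0\in\mathcal B_R$ are exactly the admissible extremals with $y(0)=y_0$.

Let $e_j\in C(\bar\Omega)$ be an orthonormal basis of $L^2(\Omega)$ with $Ae_j=\mu_j^2e_j$, $\partial_Ae_j=0$ and $0=\mu_1\le\mu_2\le\dots$. For a parameter $k\ge1$ put
$$
\Lambda(t)=k\,e^{k^2(T-t)},\qquad\rho(t)=\exp\Big(-\int_t^T\Lambda^2\Big).
$$
Set $t_j=0$ if $\mu_j\ge\Lambda(0)$ and $t_j=T$ if $\mu_j\le\Lambda(T)$. Otherwise define $t_j$ by $\Lambda(t_j)=\mu_j$. Only finitely many of these times, say $t_1,\dots,t_m$, are positive. Let $E=\operatorname{span}\{e_1,\dots,e_m\}$, with Euclidean norm $|\cdot|=\|\cdot\|_\Omega$. Our substitute for the initial value is
$$
\mathcal Iz=\sum_j(z(t_j),e_j)_\Omega\,e_j\in z(0)+E.
$$
The problem $z_t+Az=F$, $\mathcal Iz=\xi$ is uniquely solvable: add a suitable combination of the functions $e^{-\mu_j^2t}e_j$, $j\le m$, to the solution with initial value $\xi$. In particular, (2.2) holds for $b=0$ with $\mathcal Iz$ in place of $z_0$, with constants depending on $k$.

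**LEMMA 4.1.** *There is $C_0$, independent of $k$, such that $z_t+Az=F$, $\mathcal Iz=0$ and $-q_t+Aq=G$ imply*
$$
\|\rho z\|_2\le\frac{C_0}k\|\rho F\|_2,\qquad\|z(T)\|_\Omega\le\frac{C_0}{\sqrt k}\|\rho F\|_2,\qquad\|\rho q\|_2\le\frac{C_0}k\|\rho G\|_2+\frac{C_0}{\sqrt k}\|q(T)\|_\Omega .
$$

*Proof.* In this proof $C$ is independent of $k$. Put $V_j(t)=(|\mu_j-\Lambda|+k)(\mu_j+\Lambda)$. We first show that every $\zeta=\sum\zeta_je_j\in H^1(\Omega)$ satisfies
$$
\|\zeta\|_\Omega^2+\|\zeta\|_{L^2(\Gamma)}^2\le\frac Ck\sum_jV_j(t)\zeta_j^2. \tag{4.1}
$$
For $i\ge0$, let $\zeta^i$ collect the modes with $2^ik\le|\mu_j-\Lambda|+k<2^{i+1}k$. The multiplicative trace inequality gives
$$
\|\zeta^i\|_\Omega^2+\|\zeta^i\|^2_{L^2(\Gamma)}\le C\|\zeta^i\|_\Omega\|\zeta^i\|_{H^1(\Omega)}\le C(\Lambda+2^ik)\|\zeta^i\|_\Omega^2.
$$
Since $\Lambda\ge k$, these modes satisfy $3V_j\ge2^ik(\Lambda+2^ik)$. So (4.1) holds for $\zeta^i$ with an additional factor $2^{-i}$. The triangle and Cauchy–Schwarz inequalities give (4.1).

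The Fourier coefficients of $Z=\rho z$ satisfy
$$
Z_j'+(\mu_j^2-\Lambda^2)Z_j=\rho\Big(\int_\Omega Fe_j+\int_\Gamma Fe_j\Big),\qquad Z_j(t_j)=0.
$$
We multiply by $n_jZ_j$, where
$$
n_j(t)=\operatorname{sign}(t-t_j)\,\big(1+(1-|\mu_j-\Lambda(t)|/k)_+\big).
$$
For $t\ne t_j$, the function $n_j$ has the sign of $\mu_j-\Lambda$, and $1\le|n_j|\le2$. Where $|\mu_j-\Lambda|<k$, we have $-n_j'/2=k\Lambda/2\ge V_j/12$. Almost everywhere else, $n_j'=0$ and $|\mu_j^2-\Lambda^2|\ge V_j/2$.

Integrate by parts on $(0,t_j)$ and $(t_j,T)$. The terms at $t_j$ vanish, and those at $0$ are nonnegative. With $\mathcal V=\int_0^T\sum_jV_jZ_j^2\,dt<\infty$, summation and (4.1) yield
$$
\tfrac12\|z(T)\|_\Omega^2+\tfrac1{12}\mathcal V\le\Big(\rho F,\sum_jn_jZ_je_j\Big)\le Ck^{-1/2}\|\rho F\|_2\,\mathcal V^{1/2}.
$$
Together with $\|\rho z\|_2^2\le C\mathcal V/k$, this proves the first two estimates.

The function $\rho q$ solves $-(\rho q)_t+(A+\Lambda^2)\rho q=\rho G$, where $\Lambda^2$ acts in $Q$ only. Test this equation with $\rho q$, and use $V_j\le4(\mu_j^2+\Lambda^2)$ and (4.1). This gives the third estimate. □

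**LEMMA 4.2.** *Let $L\ge1$ and $k\ge4L(C_0+C_0^2L)$. Suppose that $z_t+Az=F$, $-q_t+Aq=G$ and, pointwise,*
$$
|F|+|G|\le L(|z|+|q|)+\gamma_1,\qquad|q(T)|\le L|z(T)|+\gamma_2.
$$
*Then $\|z\|_W+\|q\|_W\le C(\|\mathcal Iz\|_\Omega+\|\gamma_1\|_2+\|\gamma_2\|_\Omega)$. If $z,q$ are bounded and $\gamma_2=0$, then also $\|z\|_\infty+\|q\|_\infty\le C(\|\mathcal Iz\|_\infty+\|\gamma_1\|_r)$. Here $C$ depends on $L$ and $k$.*

*Proof.* Split off from $z$ the solution of the homogeneous equation with the same value of $\mathcal I$. With $\mathcal N=\|\rho F\|_2+\|\rho G\|_2$, Lemma 4.1 gives
$$
\mathcal N\le2L(\|\rho z\|_2+\|\rho q\|_2)+2\|\gamma_1\|_2\le\tfrac12\mathcal N+C(\|\mathcal Iz\|_\Omega+\|\gamma_1\|_2+\|\gamma_2\|_\Omega). \tag{4.2}
$$
Since $\rho$ is bounded below, (2.2) proves the first claim. By (2.2) again,
$$
\|z\|_\infty+\|q\|_\infty\le C(\|\mathcal Iz\|_\infty+\|\gamma_1\|_r+\|z\|_r+\|q\|_r).
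$$
The second claim follows from (2.4) and the first. □

At an extremal $w$ and for measurable $\theta:X\to[0,1]$, we consider the system
$$
(3.3)\quad\text{together with}\quad H_{uu}v+\theta s(z,q)=0. \tag{$\mathrm J_\theta$}
$$
We say that $(z,q,v)$ solves $(\mathrm J_\theta)$ *up to* $\gamma$ if each equation holds with a residual of $L^2$-norm at most $\gamma$. After elimination of $v$, the coefficients are bounded independently of $w$ and $\theta$.

We now fix $L$ so large that Lemma 4.2 applies to these systems, and that $L$ bounds the Lipschitz constants of $\varphi_y$ and of $(y,p)\mapsto(H_p,H_y)(y,p,U(y,p))$ in the sum norm. Then we fix $k$, and hence $m$, $E$ and $\mathcal I$. Every solution of $(\mathrm J_\theta)$ up to $\gamma$ satisfies
$$
\|z\|_W+\|q\|_W+\|v\|_2\le C(\|\mathcal Iz\|_\Omega+\gamma). \tag{4.3}
$$

**THEOREM 4.3.** *For every $\xi\in C(\bar\Omega)$ there is exactly one extremal $w^\xi=(y^\xi,p^\xi,u^\xi)$ with $\mathcal Iy^\xi=\xi$. The map $\xi\mapsto w^\xi$ is globally Lipschitz into $W\times W\times L^2(X)$ and into $L^\infty(X)^3$.*

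*Proof.* Given $(F,G)\in L^2(X)^2$, solve $y_t+Ay=F$, $\mathcal Iy=\xi$, and then $-p_t+Ap=G$, $p(T)=\varphi_y(y(T))$. The computation in (4.2) shows that $(F,G)\mapsto(H_p,H_y)(y,p,U(y,p))$ is a contraction in the norm $\mathcal N$. Its fixed points correspond to the extremals with $\mathcal Iy=\xi$. Lipschitz continuity follows from Lemma 4.2, applied to differences. □

Put $\pi(\xi)=y^\xi(0)\in\xi+E$. The optimality system of (P) is thereby reduced to the $m$ equations $\pi(\xi)=y_0$ for $\xi\in y_0+E$.

With an extremal we associate Robinson's normal variable [13] and the indicator of the inactive set,
$$
\lambda=u-H_u(w),\qquad\chi=1_{\{u_a<\lambda<u_b\}}.
$$
Then $u$ is the projection of $\lambda$ onto $[u_a,u_b]$.

**LEMMA 4.4.** *Let $w,\tilde w$ be extremals with $\|\tilde w-w\|_\infty\le\delta$. Then $(z,q,v)=\tilde w-w$ solves $(\mathrm J_\theta)$ at $w$ up to $C\delta^2$ for some $\theta$. We have $\theta=\chi$ wherever the closed interval between $\lambda$ and $\tilde\lambda$ contains neither $u_a$ nor $u_b$. Moreover, $|s(z,q)|\le C|\tilde\lambda-\lambda|+C\delta^2$.*

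*Proof.* The assertion on (3.3) is Taylor's formula. Put $\eta=H_u(w)-H_u(\tilde w)$. The two variational inequalities give $\eta v\ge0$, and
$$
H_{uu}v+\eta=-s(z,q)+O(\delta^2),\qquad\tilde\lambda-\lambda=v+\eta.
$$
This proves the last claim. Let $\theta=H_{uu}v/(H_{uu}v+\eta)\in[0,1]$, and $\theta=\chi$ where the denominator vanishes. If $\lambda$ and $\tilde\lambda$ both lie in $(u_a,u_b)$, then $\eta=0$ and $\theta=1$. If both lie below $u_a$, or both above $u_b$, then $v=0$ and $\theta=0$. □

## 5. Regularity for most initial states

For an extremal $w$ and $\sigma>0$ define
$$
X_\sigma(w)=\{\min(|\lambda-u_a|,|\lambda-u_b|)<\sigma\},\qquad\Theta_\sigma(w)=\{\theta:X\to[0,1]\ :\ \theta=\chi\text{ outside }X_\sigma(w)\}.
$$
Equivalently, $\theta\in\Theta_\sigma(w)$ vanishes on the strongly active set $\{|H_u|\ge\sigma\}$ and equals one on $\{u_a+\sigma\le u\le u_b-\sigma\}$.

Let $0<\varepsilon\le1$. An admissible extremal is called *$\varepsilon$-regular* if
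$$
\|H_{uu}v+\theta K_wv\|_2\ge\varepsilon\|v\|_2\qquad\forall v\in L^2(X),\ \forall\theta\in\Theta_\varepsilon(w). \tag{5.1}
$$
Let $\mathcal S_\varepsilon$ be the set of initial values of admissible extremals that are not $\varepsilon$-regular. Let $\mathcal G_\varepsilon$ consist of all $y_0\in\mathcal B_R$ whose distance from $\mathcal S_\varepsilon$ in $C(\bar\Omega)$ exceeds $\varepsilon^2$. The sets $\mathcal G_\varepsilon$ are open and increase as $\varepsilon\downarrow0$.

Without strict complementarity, the set $X_\sigma$ need not be small. The next lemma shows that, on average, the extremals are insensitive to $\xi$ on this set.

**LEMMA 5.1.** *Let $I=[0,l]$ with $l\ge1$, and let $w(\tau)=w^{\xi+\tau e_i}$, where $\xi\in C(\bar\Omega)$ and $i\le m$. For a.e. $\tau$, the derivative $w'(\tau)$ solves $(\mathrm J_\chi)$ at $w(\tau)$. There are $\beta\in(0,1]$ and $C$, which may depend on $l$ but not on $\xi$, such that $S=s(y',p')$ satisfies*
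$$
\int_I\int_{X_\sigma(w(\tau))}S^2\le C\sigma^{\beta/2}\qquad\forall\sigma>0. \tag{5.2}
$$

*Proof.* Choose representatives for rational $\tau$, discard a null set of $X$, and extend by continuity. Then $w(\cdot)$ is Lipschitz at every point of $X$, with a common constant. It is also differentiable a.e. with values in $W\times W\times L^2(X)$, and the two derivatives agree. By Lemma 4.4, $w'$ solves (3.3).

Since $\lambda'=0$ a.e. on level sets of $\lambda$, we have $u'=\chi\lambda'$ a.e. Differentiating $H_u(w)=u-\lambda$ gives $-S=(\chi H_{uu}+1-\chi)\lambda'$. Thus $w'$ solves $(\mathrm J_\chi)$, and
$$
|\lambda'|\le C|S|\le C,\qquad-\lambda'S\ge cS^2. \tag{5.3}
$$

*Step 1: difference quotients.* For $\iota\in\{a,b\}$ put $\lambda_\iota=\lambda-u_\iota$. At each point of $X$, let $\delta_\iota(\tau)\in[0,\infty]$ be the distance from $\tau$ to the zero set of $\lambda_\iota$ in $I$. Define
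$$
N_h(\tau)=\{\min(\delta_a(\tau),\delta_b(\tau))\le h\}\subset X,\qquad\Phi(h)=\int_I\int_{N_h(\tau)}S^2 .
$$
For $h\le1/2$, let $\tau^h=\tau+h$ on the left half of $I$ and $\tau^h=\tau-h$ on the right half. Put $D_hw=(w(\tau^h)-w(\tau))/(\tau^h-\tau)$ and $S_h=s(D_hy,D_hp)$, with coefficients taken at $w(\tau)$.

By Lemma 4.4, $D_hw$ solves $(\mathrm J_\theta)$ up to $Ch$ with $\theta=\chi$ outside $N_h$, and $|S_h|\le C|D_h\lambda|+Ch$. Hence $D_hw-w'$ solves $(\mathrm J_\chi)$ up to $Ch+\|1_{N_h}S_h\|_2$. It also solves $(\mathrm J_\theta)$ up to $Ch+\|1_{N_h}S\|_2$. Since $\mathcal ID_hy=\mathcal Iy'=e_i$, estimate (4.3) gives
$$
\|S-S_h\|_2\le C\big(h+\min\{\|1_{N_h}S_h\|_2,\|1_{N_h}S\|_2\}\big). \tag{5.4}
$$

*Step 2: decay of $\Phi$.* We have $D_h\lambda=D_h\lambda_\iota$, and $\delta_\iota(\tau)\le h$ implies $\delta_\iota(\tau^h)\le2h$. The first alternative in (5.4) therefore yields
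$$
\Phi(h)\le Ch^2+C\int_I\int_{N_h}|D_h\lambda|^2\le Ch^2+\frac C{h^2}\sum_\iota\iint_{\{\delta_\iota\le2h\}}\lambda_\iota^2 .
$$
Integration against $dh/h$ gives, for $h_0\le1/2$,
$$
\int_0^{h_0}\Phi(h)\frac{dh}h\le Ch_0^2+C\sum_\iota\iint_{\{0<\delta_\iota\le2h_0\}}\frac{\lambda_\iota^2}{\delta_\iota^2}.
$$
At a fixed point of $X$, the set $\{0<\delta_\iota\le2h_0\}$ splits into intervals on which $\delta_\iota$ is the distance to an endpoint where $\lambda_\iota=0$. On each of them Hardy's inequality gives $\int\lambda_\iota^2/\delta_\iota^2\le4\int(\lambda')^2$. By (5.3) and the monotonicity of $\Phi$,
$$
\Phi(h_0/n)\log n\le\int_0^{h_0}\Phi(h)\frac{dh}h\le C\big(h_0^2+\Phi(2h_0)\big)\qquad(n>1).
$$
Fix $n$ large and put $\vartheta=1/(2n)$. Then $\Phi(\vartheta h)\le\frac12\Phi(h)+h^2$ for $h\le1$. Iteration gives $\Phi(h)\le Ch^\beta$, where $\vartheta^\beta=1/2$. The second alternative in (5.4) now shows that
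$$
\int_I\|S-S_h\|_2^2\,d\tau\le Ch^\beta. \tag{5.5}
$$

*Step 3: conclusion.* We may assume $\sigma\le1$. Let $\hat\lambda$ be the projection of $\lambda_\iota$ onto $[-\sigma,\sigma]$, and let $\Psi=\iint_{\{|\lambda_\iota|<\sigma\}}S^2$. By (5.3) and (5.5),
$$
c\Psi\le-\iint\hat\lambda'S\le\Big|\iint\hat\lambda'S_h\Big|+C\Psi^{1/2}h^{\beta/2}.
$$
On each half of $I$, the function $S_h$ is bounded by $C$ and Lipschitz in $\tau$ with constant $C/h$. Integration by parts bounds the first term on the right by $C\sigma/h$. Hence $\Psi\le C(\sigma/h+h^\beta)$, and $h=\sqrt\sigma/2$ gives (5.2). □

**THEOREM 5.2.** *There are $\alpha>0$ and $C$ such that, for all $y^0\in C(\bar\Omega)$ and $\varepsilon\in(0,1]$, the set $(y^0+E)\cap(\mathcal B_R\setminus\mathcal G_\varepsilon)$ has $m$-dimensional Lebesgue measure at most $C\varepsilon^\alpha$.*

*Proof.* We may assume that $\varepsilon$ is small. We use the first $m$ Fourier coefficients as coordinates on $y^0+E$, which $\pi$ maps into itself.

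Let $y_0$ belong to the set in question. There is an admissible extremal $w^*$, not $\varepsilon$-regular, with $\|y^*(0)-y_0\|_\infty\le2\varepsilon^2$. Put $\xi^*=\mathcal Iy^*+y_0-y^*(0)\in y^0+E$. By Theorem 4.3,
$$
\|w^{\xi^*}-w^*\|_\infty+|\pi(\xi^*)-y_0|\le C\varepsilon^2. \tag{5.6}
$$
Since $w^*$ is admissible, $\xi^*$ lies in a fixed coordinate cube. Divide this cube into congruent cubes with side length in $[\varepsilon/2,\varepsilon]$, and assign $y_0$ to a cube $D$ that contains $\xi^*$.

By Rademacher's theorem and Lemma 5.1, for a.e. $\xi\in D$ the parametrization has a derivative $w'(\xi)$ along $E$ whose values solve $(\mathrm J_\chi)$. Let $S_i$ be the function $S$ for the direction $e_i$, and set
$$
b(\xi)^2=\sum_{i\le m}\int_{X_{C_1\varepsilon}(w^\xi)}S_i^2 ,
$$
with a sufficiently large constant $C_1$. For $\zeta\in E$ and every $\theta\in\Theta_{C_1\varepsilon}(w^\xi)$, the triple $w'(\xi)\zeta$ solves $(\mathrm J_\theta)$ at $w^\xi$ up to $b(\xi)|\zeta|$. We make two comparisons.

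By Lemma 4.4, $w^{\xi^*}-w^\xi$ solves such a system up to $C\varepsilon^2$. Subtracting $w'(\xi)(\xi^*-\xi)$ and using (4.3) and (5.6), we obtain
$$
|y_0-\pi(\xi)-\pi'(\xi)(\xi^*-\xi)|\le C\varepsilon(\varepsilon+b(\xi)). \tag{5.7}
$$

Next, choose $\theta\in\Theta_\varepsilon(w^*)$ and $v$ with $\|v\|_2=1$ that violate (5.1). Let $(z,q)$ solve (3.3) at $w^*$ with $z(0)=0$. Since $\|w^*-w^\xi\|_\infty\le C\varepsilon$, we have $\theta\in\Theta_{C_1\varepsilon}(w^\xi)$, and $(z,q,v)$ solves $(\mathrm J_\theta)$ at $w^\xi$ up to $C\varepsilon$. The vector $\zeta=\mathcal Iz$ belongs to $E$, and $c\le|\zeta|\le C$ by (4.3) and (2.2). Subtract $w'(\xi)\zeta$ and apply (4.3). Since $z(0)=0$, this gives $|\pi'(\xi)\zeta|\le C(\varepsilon+b(\xi))$.

The smallest singular value of $\pi'(\xi)$ is therefore at most $C(\varepsilon+b(\xi))$. By (5.7), all $y_0$ assigned to $D$ lie in a slab of width $C\varepsilon(\varepsilon+b(\xi))$. They also lie within $C\varepsilon$ of $\pi(\xi)$. Their outer measure is thus at most $C\varepsilon^m(\varepsilon+b(\xi))$, for a.e. $\xi\in D$.

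Average over $\xi\in D$ and sum over the cubes. The total is at most $C\int(\varepsilon+b)\,d\xi$, taken over the fixed cube. By Fubini's theorem and (5.2), $\int b^2\le C\varepsilon^{\beta/2}$. The claim follows with $\alpha=\beta/4$. □

We draw two consequences for $y_0\in\mathcal G_\varepsilon$.

**LEMMA 5.3.** *Let $y_0\in\mathcal G_\varepsilon$. Then (P) has at most $C\varepsilon^{-m}$ stationary points. If $u\in U_{ad}$ and $\gamma:=\|u-U(y[u],p[u])\|_r\le c\varepsilon^2$, then there is a stationary $\bar u$ with $\|u-\bar u\|_2\le C\gamma/\varepsilon$.*

*Proof.* Let $w^\xi$ be $\varepsilon$-regular. We claim that, for a small constant $c'$,
$$
|\pi(\xi_1)-\pi(\xi_2)|\ge c\varepsilon|\xi_1-\xi_2|\qquad\text{if }\xi_i\in\xi+E,\ |\xi_i-\xi|\le c'\varepsilon. \tag{5.8}
$$
By Lemma 4.4, $(z,q,v)=w^{\xi_1}-w^{\xi_2}$ solves $(\mathrm J_\theta)$ at $w^\xi$ up to $\gamma'=Cc'\varepsilon|\xi_1-\xi_2|$, with $\theta\in\Theta_\varepsilon(w^\xi)$. Since $H_{pp}=0$ at $w^\xi$, (2.2) gives
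$$
\|s(z,q)-K_{w^\xi}v\|_2\le C(|z(0)|+\gamma'),\qquad|\mathcal Iz|\le C(\|v\|_2+|z(0)|+\gamma').
$$
By (5.1), $|\xi_1-\xi_2|=|\mathcal Iz|\le C\varepsilon^{-1}(|z(0)|+\gamma')$. For small $c'$ the last term is absorbed, which proves (5.8).

The parameters of the stationary points lie in a bounded subset of $y_0+E$. By (5.8) they are $c'\varepsilon$-separated, and the first assertion follows.

For the second, put $\xi=\mathcal Iy[u]\in y_0+E$. Lemma 4.2 gives $\|y^\xi-y[u]\|_\infty+\|p^\xi-p[u]\|_\infty\le C\gamma\le\varepsilon^2$. Thus $w^\xi$ is admissible, and it is $\varepsilon$-regular by the definition of $\mathcal G_\varepsilon$. By (5.8) and invariance of domain, the image under $\pi$ of the ball in (5.8) contains a ball of radius $c\varepsilon^2$ about $\pi(\xi)$. Hence $\pi(\bar\xi)=y_0$ for some $\bar\xi$ with $|\bar\xi-\xi|\le C\gamma/\varepsilon$. The extremal $w^{\bar\xi}$ is admissible, hence stationary, and it satisfies the estimate. □

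**LEMMA 5.4.** *There is $c_0>0$ such that every $\varepsilon$-regular stationary point $\bar w$ is of one of two types.*

*Positive type: $P(\bar w,\theta)\ge c_0\varepsilon$ for all $\theta\in\Theta_\varepsilon(\bar w)$.*

*Negative type: $P(\bar w,\theta)$ has an eigenvalue $\le-c_0\varepsilon$ for all $\theta\in\Theta_\varepsilon(\bar w)$.*

*Proof.* Every spectral value $\kappa\neq1$ of $P(\bar w,\theta)$ has an eigenfunction $\phi$. Then $v=a\phi\ne0$ and $H_{uu}v+\theta K_{\bar w}v=\kappa H_{uu}v$. By (5.1), the spectrum misses $(-c_0\varepsilon,c_0\varepsilon)$, where $c_0=(1+\sup H_{uu})^{-1}$. The bottom of the spectrum is continuous on the convex set $\Theta_\varepsilon(\bar w)$ by Lemma 3.1(iii), so it has constant sign. □

For the positive type, the choice $\theta=1_{\{|H_u|<\varepsilon\}}$ gives the condition (SSC) of [21], with $\sigma=\varepsilon$ and $\delta=c\varepsilon$.

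## 6. Global convergence of the SQP method

In Lemmas 6.1–6.3, $y_0\in\mathcal G_\varepsilon$ and $\bar w$ is a stationary point of positive type. We write
$$
\bar g=g(\bar u),\qquad\bar Z=\{|\bar g|\ge\varepsilon\},\qquad\mathcal E(u)=J(u)-J(\bar u),\qquad h_n=u_n-\bar u,\qquad\omega_n=\|w_n-\bar w\|_\infty .
$$
We use three scales,
$$
\varrho_0=c\,\varepsilon^{N+1},\qquad\varrho_1=c\,\varepsilon^{r^2},\qquad\Delta(\varepsilon)=c\,\varepsilon^{\ell},\quad\ell=3r^3.
$$
Their constants are chosen small, in this order. Comparing exponents, we can make both $\varepsilon^{-2}\varrho_1^{2/r}/\varrho_0$ and $\Delta(\varepsilon)^{1/r}/(\varepsilon\varrho_1)^2$ as small as we like, uniformly in $\varepsilon$. By (3.2) and (2.4),
$$
\operatorname{dist}(w[u],\bar w)\le C\|u-\bar u\|_2^{2/r}\qquad\forall u\in U_{ad}.
$$

**LEMMA 6.1.** *If $w$ is admissible, $Z\subset X$ is measurable and $\operatorname{dist}(w,\bar w)+|\bar Z\setminus Z|^{1/2}\le\varrho_0$, then*
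$$
B_w[h]\ge c\varepsilon\|h\|_2^2-C\varepsilon^{-1}\|1_Zh\|_2^2\qquad\forall h\in L^2(X). \tag{6.1}
$$
*If $u=\bar u+h\in U_{ad}$ and $\|h\|_2\le\varrho_1$, then*
$$
\mathcal E(u)\ge c\varepsilon\|h\|_2^2,\qquad(g(u),h)\ge c\varepsilon\big(\|h\|_2^2+\mathcal E(u)\big). \tag{6.2}
$$

*Proof.* We may assume $Z\subset\bar Z$. Lemmas 5.4 and 3.1(iii) give $P(w,1_{X\setminus Z})\ge c_0\varepsilon/2$. This proves (6.1) for $h$ vanishing on $Z$. The general case follows from $h=1_Zh+1_{X\setminus Z}h$ and Young's inequality.

For (6.2), take $Z=\bar Z\cap\{|h|\le c'\varepsilon^2\}$ with a small constant $c'$. Then $|\bar Z\setminus Z|^{1/2}\le\varrho_1/(c'\varepsilon^2)$. We have $\bar gh\ge0$ on $X$, and $h^2\le c'\varepsilon\,\bar gh$ on $Z$. Hence (6.1) yields
$$
B_{w[\bar u+\tau h]}[h]\ge c\varepsilon\|h\|_2^2-\tfrac12(\bar g,h),\qquad0\le\tau\le1.
$$
Integration in $\tau$ gives the first inequality of (6.2), as well as $(g(u),h)\ge\frac12(\bar g,h)+c\varepsilon\|h\|_2^2$. It remains to note that $\mathcal E(u)\le(\bar g,h)+C\|h\|_2^2$. □

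The next lemma is a quantitative form of the local theorem of [21].

**LEMMA 6.2.** *If $2\omega_n\le\Delta_n\le\Delta(\varepsilon)$ holds for some $n$, then it holds for all later $n$. For these $n$ the move limit is inactive, and*
$$
\omega_{n+1}\le C\varepsilon^{-1}\omega_n^2\le\omega_n/2. \tag{6.3}
$$

*Proof.* Put $h=h_{n+1}$, so that $|h|\le2\Delta_n$. Since $\bar u$ is feasible for (QP$_n$), (S1) gives $g_n(u_{n+1})h\le0$ a.e. By (3.6) with $u=\bar u$,
$$
\bar gh+(H^n_{uu}h+K_{w_n}h)h\le C\omega_n^2|h|\quad\text{a.e.} \tag{6.4}
$$
Moreover, $(\bar g,h)\ge\varepsilon(2\Delta_n)^{-1}\|1_{\bar Z}h\|_2^2$. Integrating (6.4) and using (6.1) with $Z=\bar Z$, we find $\|h\|_2\le C\varepsilon^{-1}\omega_n^2$.

Inequality (6.4) also gives $\nu|h|\le|K_{w_n}h|+C\omega_n^2$. By Lemma 3.1(ii), the bound for $\|h\|_2$ carries over to $\|h\|_\infty$. Now (3.6) and (2.2) give (6.3). Finally, $\|u_{n+1}-u_n\|_\infty\le\frac34\Delta_n$ and $2\omega_{n+1}\le\Delta_n/2\le\Delta_{n+1}$. □

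Descent of $J$ provides closeness only in $L^2(X)$. We show that the iteration itself improves this to the closeness in $L^\infty(X)$ that Lemma 6.2 needs.

**LEMMA 6.3.** *Let $\|h_{n_1}\|_2\le c\varepsilon\varrho_1^2$, and let the move limit be equal to $\Delta\le\Delta(\varepsilon)$ during the next $C\varepsilon^{-1}\Delta^{-2}$ steps. Then $2\omega_n\le\Delta$ at one of these steps.*

*Proof. Step 1: (S1) implies global optimality.* Suppose that $\|h_n\|_2\le\varrho_1/2$. Put $g^+=g_n(u_{n+1})$ and $Z=\{|g^+|\ge\varepsilon/2\}$. Lemma 3.2 gives $\|g^+-\bar g\|_2\le C\varrho_1^{2/r}$, so $|\bar Z\setminus Z|^{1/2}\le C\varepsilon^{-1}\varrho_1^{2/r}$. Thus (6.1) applies to $w_n$ and $Z$. If $u_{n+1}+h$ is feasible, then $|h|\le2\Delta$ and $g^+h\ge0$, whence
$$
J_n(u_{n+1}+h)-J_n(u_{n+1})\ge\frac\varepsilon{4\Delta}\|1_Zh\|_2^2+\tfrac12B_{w_n}[h]\ge0.
$$

*Step 2: decrease of $\mathcal E$.* Let $0<\tau\le c\varepsilon$ and $\tau\|h_n\|_\infty\le\Delta$. We compare $u_{n+1}$ with the feasible control $u_n-\tau h_n$. Step 1, (3.7) and (6.2) give
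$$
\mathcal E(u_{n+1})\le\mathcal E(u_n)-\tau(g(u_n),h_n)+C\tau^2\|h_n\|_2^2+C\Delta^3\le(1-c\varepsilon\tau)\mathcal E(u_n)+C\Delta^3. \tag{6.5}
$$
The value $\tau_0=\Delta/(1+\|u_b-u_a\|_\infty)$ is always allowed. It gives $\mathcal E(u_{n+1})\le\max\{\mathcal E(u_n),C\Delta^2/\varepsilon\}$.

Initially $\mathcal E(u_{n_1})\le C\|h_{n_1}\|_2$, which is a small multiple of $\varepsilon\varrho_1^2$. Also $\|h_{n+1}\|_2\le\varrho_1/2+C\Delta\le\varrho_1$. Hence (6.2) gives $\|h_{n+1}\|_2\le\varrho_1/2$. By induction, (6.5) is available at all steps under consideration.

*Step 3: a pointwise estimate.* By Lemma 3.2 and (3.2),
$$
|g^+-H_u(\bar y,\bar p,u_{n+1})|\le\gamma:=C(\|h_{n+1}\|_r+\Delta^2).
$$
Consider a point where $h_{n+1}>\gamma/\nu$. There $\bar u<u_b$, hence $\bar g\ge0$, and (A3) gives $g^+>0$. By (S1), $u_{n+1}=\max\{u_a,u_n-\Delta\}$. Since $u_{n+1}>\bar u\ge u_a$, this means $h_{n+1}=h_n-\Delta$. The case $h_{n+1}<-\gamma/\nu$ is symmetric. Using (2.4), we conclude that
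$$
\|h_{n+1}\|_\infty\le\max\{\|h_n\|_\infty-\Delta,\ C(\|h_{n+1}\|_2+\Delta^2)\}. \tag{6.6}
$$

*Step 4: two passes.* Apply (6.5) with $\tau=\tau_0$. After $C(\varepsilon\Delta)^{-1}|\log\Delta|$ steps, and from then on, we have $\mathcal E(u_n)\le C\Delta^2/\varepsilon$ and thus $\|h_n\|_2\le C\Delta/\varepsilon$. By (6.6), $\|h_n\|_\infty\le C\Delta/\varepsilon$ after $C/\Delta$ further steps, and this bound persists.

Now $\tau=c\varepsilon$ is allowed in (6.5). After $C\varepsilon^{-2}|\log\Delta|$ steps we have $\mathcal E(u_n)\le C\Delta^3/\varepsilon^2$, so $\|h_n\|_2\le C(\Delta/\varepsilon)^{3/2}$. After $C/\varepsilon$ more steps, (6.6) gives the same bound for $\|h_n\|_\infty$. By (3.2) and (3.5), $\omega_n\le C(\Delta/\varepsilon)^{3/2}\le\Delta/2$. The total number of steps is at most $C\varepsilon^{-1}\Delta^{-2}$. □

**THEOREM 6.4.** *Let $y_0\in\mathcal G_\varepsilon$. Suppose that the move limit is equal to $\Delta\le\Delta(\varepsilon)$ during $C\varepsilon^{-1}\Delta^{-2}$ consecutive steps. Then there is a stationary point $\bar w$ of positive type such that $2\|w_n-\bar w\|_\infty\le\Delta$ at one of these steps. From this step on, (6.3) holds.*

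*Proof.* Call a step *productive* if $J_n(u_{n+1})-J_n(u_n)\le-c_1\varepsilon\Delta^2$. By (3.4), we can choose $c_1\in(0,1]$ so that every step with $\kappa_n\le-c_0\varepsilon/2$ is productive. By (3.7), a productive step lowers $J$ by at least $c_1\varepsilon\Delta^2/2$. Since $J$ is bounded on $U_{ad}$, an unproductive step $n$ occurs within $C\varepsilon^{-1}\Delta^{-2}$ steps.

Put $\hat u=U(y[u_n],p[u_n])$. By (A3), $(g(u_n),\hat u-u_n)\le-\nu\|\hat u-u_n\|_2^2$. On the feasible set of (QP$_n$) we have $g_n=g(u_n)+O(\Delta)$ in $L^\infty(X)$. Testing (S1) with $u_n+\tau_0(\hat u-u_n)$ gives
$$
-\Delta^2\le J_n(u_{n+1})-J_n(u_n)\le(g_n(u_{n+1}),u_{n+1}-u_n)+C\Delta^2\le-\nu\tau_0\|\hat u-u_n\|_2^2+C\Delta^2 .
$$
Hence $\|\hat u-u_n\|_2^2\le C\Delta$ and $\|\hat u-u_n\|_r\le C\Delta^{1/r}$. Lemma 5.3 provides a stationary $\bar u$ with
$$
\|u_n-\bar u\|_2\le C\Delta^{1/r}/\varepsilon\le c\varepsilon\varrho_1^2 .
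$$
It is $\varepsilon$-regular because $y_0\in\mathcal G_\varepsilon$.

Suppose that it is of negative type. Let $\theta$ be the indicator of $\{u_a+\varepsilon\le\bar u\le u_b-\varepsilon\}$, and put $\tilde\theta=\theta1_{X_n}$. Where $\theta\ne\tilde\theta$, we have $|u_n-\bar u|\ge\varepsilon/2$. Therefore $\operatorname{dist}(w_n,\bar w)+\|\theta-\tilde\theta\|_2\le\varrho_0$. By Lemma 3.1(iii), $P(w_n,\tilde\theta)$ has an eigenvalue $\le-c_0\varepsilon/2$. Since $\tilde\theta$ is the indicator of a subset of $X_n$, it follows that $\kappa_n\le-c_0\varepsilon/2$. The step would be productive, a contradiction.

So $\bar w$ is of positive type, and Lemmas 6.3 and 6.2 finish the proof. □

Theorem 6.4 covers constant move limits. The schedule
$$
\Delta_n=2^{-i}\Delta_1\quad\text{for }8^i\le n<8^{i+1},\ i=0,1,\dots \tag{6.7}
$$
does not require any knowledge of $\varepsilon$, and leads to our main result.

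**THEOREM 6.5.** *Assume (A1)–(A3). Run the SQP method (S1), (S2) with the move limits (6.7), where $\Delta_1\le\Delta_*$. Constants may now depend on $\Delta_1$.*

(i) *The set $\mathcal G=\bigcup_\varepsilon\mathcal G_\varepsilon$ is open and dense in $\mathcal B_R$. Its complement in $\mathcal B_R$ meets every translate of the finite-dimensional space $E$ in a Lebesgue null set.*

(ii) *Let $y_0\in\mathcal G_\varepsilon$. For every $u_1\in U_{ad}$ and every choice of the steps, the sequence started at $w_1=w[u_1]$ converges uniformly to a stationary point $\bar w$. The control $\bar u$ is a strict local minimizer of (P) in $L^2(X)$. There is $n_*\le C\varepsilon^{-3\ell}$ such that, for $n\ge n_*$, the move limit is inactive and*
$$
\|w_{n+1}-\bar w\|_\infty\le C\varepsilon^{-1}\|w_n-\bar w\|_\infty^2,\qquad\|w_n-\bar w\|_\infty\le2^{-2^{\,n-n_*}}.
$$

(iii) *Let $y_0=y^0+\sum_{j\le m}\eta_je_j$, where $y^0\in C(\bar\Omega)$ is fixed or random, and $(\eta_1,\dots,\eta_m)$ is independent of $y^0$ and has a density bounded by $D_0$. Then $y_0\in\mathcal G$ almost surely on the event $\{y_0\in\mathcal B_R\}$. For each $n$, apart from a subset of this event of probability at most*
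$$
CD_0\,n^{-\alpha/(3\ell)},
$$
*we have $n_*\le n$ simultaneously for all starting controls and all choices of the steps.*

*Proof.* Assertion (i) follows from Theorem 5.2 and the openness of the sets $\mathcal G_\varepsilon$.

In stage $i$ of (6.7), the move limit $\Delta=2^{-i}\Delta_1$ is used for $7\Delta_1^3\Delta^{-3}$ steps. Theorem 6.4 therefore applies to the first stage with $2^{-i}\le c\varepsilon^\ell$. This stage ends before step $C\varepsilon^{-3\ell}$. The two estimates in (ii) follow from (6.3), since $C\varepsilon^{-1}\omega_{n_*}\le1/2$. Local optimality follows from (6.2).

For (iii), condition on $y^0$ and apply Theorem 5.2, with $\varepsilon$ defined by $C\varepsilon^{-3\ell}=n$. Small $n$ are covered by enlarging the constant. □

Part (iii) includes Gaussian fields $\sum_j\eta_je_j$ with independent nondegenerate coefficients whose series converges almost surely in $C(\bar\Omega)$.

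**Remark.** Exceptional initial states do occur. Let $T=1$, $u_b=-u_a=1$, $d=-u$ on $Q$, $d=0$ on $\Sigma$, $f=u^2/2$, $\varphi=y^4/4-y^2/2$ and $y_0=0$. Since $\|y(1)\|_\Omega\le\|u\|_2$, the control $\bar u=0$ is the global minimizer. If $u_n$ equals a small constant $\gamma\ne0$ on $Q$ and vanishes on $\Sigma$, then (QP$_n$) is strictly convex, and its solution is $\frac23u_n$. Thus the convergence is only linear.

**Remark.** Theorem 6.5 counts subproblems in function space. It does not address their cost or their discretization, and the limit need not be a global minimizer. Assumption (A3) is global, whereas [21] needs convexity in the control only near the reference solution. The numbers $m$, $\alpha$ and $\Delta_*$ depend on the data and on $R$, and the values that our proof gives are not meant to be realistic.
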